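# Identifiability of Causal Relations in Dynamic Causal Networks with Unknown Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the transition matrix of a time series proves that one variable causes another, if direct effects act within one time step and all that is known about the confounders is that they span finitely many steps. For a set of variables we define a memory rate $\rho$, which is an eigenvalue modulus of the matrix, and a capacity $\kappa$, which is a large-deviation rate. We prove that a positive transition matrix can be generated with no causal influence on the set from the other observed variables if and only if $\rho<\kappa$. Below the threshold we construct a time-invariant network that reproduces the observed law exactly. This gives sound and complete criteria for the existence of direct and indirect causal relations, with no faithfulness or functional assumptions, and an algorithm that evaluates them for almost every matrix.

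## 1 Introduction

Dynamic Causal Networks (DCN) were introduced by Blondel, Arias and Gavaldà [1] to predict how a system evolves after an intervention. Their algorithms receive a transition matrix, a causal graph, and a list of unobserved confounders. A confounder may be static, acting inside one time slice, or dynamic, acting across slices. Jahn, Karnik and Schulman [2] later showed that a bounded segment of the graph suffices to decide identifiability.

Both works need to know where the confounders are and how far they reach. Since confounders are unobserved, this is the hardest input to obtain. In this paper we do without it. Confounders may affect any variables, over any finite number of slices. We ask which causal relations are then forced by the transition matrix alone.

Regarding causal discovery, Granger's criterion [3] is not sound under confounding. Methods based on conditional independence [4,5] tolerate confounders, but rely on faithfulness, and no independence test separates a direct edge from a confounder joining the same two variables. Linear models allow more, because the time structure can identify coefficients despite hidden components [6,7]. Our mechanisms are arbitrary functions.

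Regarding inequality constraints, the closest work is Pearl's instrumental inequality [8] and its extensions by Evans [9] and by Finkelstein et al. [10]. The last of these bounds dependence by the entropy of a bottleneck variable. Such a bound loses its force as the span of the confounders grows, because the dependence left to explain tends to zero while the entropy does not. Ver Steeg and Galstyan [11] give inequality tests for contagion under hidden traits that are constant in time. The inflation technique [12] is complete in the limit for a fixed finite graph [13]. Here we must treat infinitely many infinite graphs at once, and we know of no earlier exact characterization for this class.

As a running example, adapted from the traffic setting of [1], let $X_t$ indicate heavy traffic on day $t$, a condition that changes with probability $0.1$ each day. Let $Y_{t+1}$ indicate a delay on the next day.

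Suppose first that a delay has probability $0.01$ after light traffic and $0.99$ after heavy traffic. We will see that this proves nothing: a DCN in which $X$ has no effect on $Y$ generates exactly the same process. Suppose instead that the two probabilities are $0.09$ and $0.10$. Then $X$ causes $Y$ in every DCN that generates the process. In the second case $Y$ is almost always $0$, so it cannot store information for as long as its correlations last.

The contributions of this paper are:

- We define the memory rate $\rho$ and the capacity $\kappa$ of a causal hypothesis (Section 3).
- We prove that the hypothesis is false whenever $\rho\ge\kappa$, whatever the span of the confounders (Section 4).
- We prove that there is no other constraint. Whenever $\rho<\kappa$, a DCN satisfying the hypothesis generates the matrix exactly (Section 5). This is our main result.
- We derive complete criteria for direct and indirect causation, an algorithm, and consequences for coarse time slices and Hidden Markov Models (Section 6).

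## 2 Previous Definitions and Results

### 2.1 Dynamic Causal Networks

Let $V$ be a finite set of metavariables, each with a finite domain of at least two values. We write $V_t$ for the slice at time $t$ and $S$ for the set of its values. As in [1], a *graph* on $V$ has unlabeled edges, which act within a slice and form no cycle, and edges labeled $+1$, which act from one slice to the next.

**Definition 1 (DCN).** A DCN of span $k\ge1$ consists of a graph on $V$, an i.i.d. sequence $(U_t)_{t\in\mathbb Z}$ of unobserved variables in a standard Borel space, and for each $X\in V$ a measurable equation
$$X_t=f_X\big(pa(X_t),U_{t-k},\dots,U_t\big).$$
It *generates* a transition matrix $T$ if the equations have a stationary solution $(V_t,U_t)$ such that $(U_s)_{s>t}$ is independent of $(V_s,U_s)_{s\le t}$ and $(V_t)$ is a Markov chain with matrix $T$.

Thus $U_t$ may confound all variables in $k+1$ consecutive slices. No bound on $k$ is assumed, so this covers the static, first order and higher order confounders of [1]. Every $T$ is generated by some DCN with the complete graph.

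### 2.2 Transition Matrices and Words

Throughout, $T$ has positive entries. Let $\tau$ be its least entry, $\pi$ its stationary distribution, and $d=|S|$. Distributions are row vectors, and $\|\cdot\|$ is the $\ell_1$ norm.

A *word* is a sequence of slice values. We identify a measure on infinite words with its values on finite prefixes. For $\nu\in\mathbb R^S$ put
$$P^\nu(v_1\dots v_n)=\nu(v_1)\,T(v_1,v_2)\cdots T(v_{n-1},v_n),\qquad P=P^\pi .$$
For $A\subseteq V$, the marginals on $A$-words are $P_A^\nu$ and $P_A$. Since $\tau\le T(v,v')/\pi(v')\le\tau^{-1}$,
$$\tau P_A(u)P_A(y)\le P_A(uy)\le\tau^{-1}P_A(u)P_A(y),\qquad P_A(uy)\ge\tau^{|y|}P_A(u).\tag{1}$$

Define
$$\mathcal M=\Big\{\nu:\sum_v\nu(v)=0\Big\},\qquad \mathcal N=\{\nu:P_A^\nu=0\}.$$
For an $A$-slice $a$, let $E_a$ be the diagonal projection on the states with $A$-part $a$. The next lemma is standard [14,15].

**Lemma 1.** $\mathcal N$ is the largest subspace of $\mathcal M$ invariant under $T$ and all $E_a$. If $P^\nu_A$ vanishes on words of length $d$, then $\nu\in\mathcal N$.

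*Proof.* The first claim follows from $P_A^\nu(a_1\dots a_n)=\nu E_{a_1}T\cdots TE_{a_n}\mathbf 1$. Let $\mathcal N_j$ be the space of those $\nu$ for which $P_A^\nu$ vanishes at length $j$. These spaces decrease, and $\mathcal N_{j+1}=\{\nu:\nu E_aT\in\mathcal N_j\text{ for all }a\}$. So they are constant from the first repetition on, which occurs within $d$ steps. ∎

Hence $\|\nu\|_A=\sum_{|y|=d}|P_A^\nu(y)|$ is a norm on $\mathcal M/\mathcal N$.

## 3 Memory and Capacity in Dynamic Causal Networks

In this section we define the hypotheses under study and the two quantities that decide them.

**Definition 2 (Hypothesis).** A hypothesis is a graph $H$ on a nonempty set $A\subseteq V$ that has a $+1$ loop at every metavariable and is strongly connected when labels are ignored. A DCN *satisfies* $H$ if all of its edges into $A$ are edges of $H$.

The variables in $B=V\setminus A$ are unrestricted. The main example is the graph $H_A$ of all $+1$ edges on $A$, which expresses that $B$ has no influence on $A$. We fix $A$ and $H$, and put $\ell=|A|-1$. The letter $C$ denotes constants, possibly changing between lines, that do not depend on word lengths.

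**Definition 3 (Memory rate).** The memory rate $\rho=\rho(A)$ is the spectral radius of $T$ on $\mathcal M/\mathcal N$.

We have $\rho\le|\lambda_2|<1$, where $|\lambda_2|$ is the second largest eigenvalue modulus of $T$. If $\mathcal N=0$, for instance if $A=V$, then $\rho=|\lambda_2|$.

Let $\Delta_t$ be the total variation distance between the joint law of $V_0$ and $(A_t,\dots,A_{t+d-1})$ and the product of their laws. The vectors $\delta_v-\pi$ span $\mathcal M$, and an operator norm is at least the spectral radius. Therefore
$$\Delta_t=\tfrac12\sum_v\pi(v)\,\|(\delta_v-\pi)T^t\|_A\ \ge\ \rho^t/C.\tag{2}$$

Next we describe how two runs of a DCN can differ when they receive the same noise.

**Definition 4 (Admissible pairs).** Two $A$-words of equal length are *admissible* if, in every slice after the first, each variable at which they differ has an $H$-parent at which they differ. They are *separated* if they are admissible and their last slices differ. Two full words are admissible if their $A$-parts are admissible and, once they agree in a whole slice, they agree in all later slices.

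Two slices are *opposite* if they differ in every variable. We write $\bar y$ for the word obtained from $y$ by a fixed cyclic shift of each domain, so that $y$ and $\bar y$ are opposite in every slice.

**Lemma 2 (Gluing).** For $A$-words:

1. Admissible words that agree in a slice agree afterwards. The restriction of a separated pair to an interval is separated.
2. An admissible pair stays admissible if one word is appended to both members. If it ends in opposite slices, any admissible pair may be appended.
3. A separated pair can be extended by $\ell$ slices to an admissible pair ending in opposite slices. We call this extension a *connector*.

*Proof.* If the words agree in slice $t$, a topologically first difference in slice $t+1$ has no differing parent. This gives item 1. Item 2 follows from the definition and the loops. For item 3, let the set of differing variables grow at each step by its children in $H$. This is admissible because of the loops, and it reaches $A$ in $\ell$ steps by strong connectivity. ∎

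**Definition 5 (Capacity).** Let
$$c_n=\exp\Big(-\min\ \tfrac12\big[\mathrm{KL}(q\|P_A)+\mathrm{KL}(q'\|P_A)\big]\Big),$$
where the minimum is over distributions on separated pairs of length $n$, with marginals $q$ and $q'$. The capacity is $\kappa=\kappa(H)=\lim c_n^{1/n}$.

Computing $c_n$ is a finite convex program. If $A$ is one binary variable, the separated pairs are the pairs $(y,\bar y)$, and
$$c_n=\sum_{|y|=n}\sqrt{P_A(y)P_A(\bar y)}.\tag{3}$$

**Lemma 3.** The limit $\kappa$ exists and lies in $(0,1]$, and
$$\tau\kappa^n\le c_n\le\tau^{-|A|}\kappa^n.\tag{4}$$
For every $0<\kappa_1<\kappa$ there is a random admissible pair of some length $M$, ending in opposite slices, in which each word has law at most $\tau\kappa_1^{-M}P_A$. We call it a *link*.

*Proof.* By (1), Lemma 2 and the superadditivity of KL against a product measure, $c_{n+m}\le c_nc_m/\tau$. Fekete's lemma gives the limit and the left inequality.

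Fix $n$, put $\kappa^{(n)}=(\tau^{|A|}c_n)^{1/(n+\ell)}$, and let $0<\kappa_1<\kappa^{(n)}$. By convexity the minimum in Definition 5 is attained with $q=q'$. Draw $J$ independent pairs $(u_i,u_i')$ from this minimizer. Condition on both $\sum_i\log(q/P_A)(u_i)$ and $\sum_i\log(q/P_A)(u'_i)$ being at most $J(\epsilon-\log c_n)$. For large $J$ this event has probability at least $1/2$.

Concatenate the pairs, each followed by a connector, and put $M=J(n+\ell)$. By (1), each of the two words has law at most $2e^{J\epsilon}(\kappa^{(n)})^{-M}P_A$. For small $\epsilon$ and large $J$ this is a link.

A concatenation of $j$ independent links is separated, with marginals at most $\kappa_1^{-jM}P_A$. Hence $c_{jM}\ge\kappa_1^{jM}$, and so $\kappa\ge\kappa^{(n)}>0$. Since $\kappa\le1$, the right inequality follows. Finally $\kappa^{(n)}\to\kappa$, so links exist for every $\kappa_1<\kappa$. ∎

## 4 A Sound Criterion

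In this section we fix a DCN of span $k$ that satisfies $H$ and generates $T$. Constants may depend on it. The first lemma combines the copying of latent sources used in inflation [12] with a disagreement argument in the manner of van den Berg and Maes [16].

**Lemma 4 (Twin runs).** For all $n\ge1$ we have $\Delta_{k+n-1}\le c_n$. In particular $\rho\le\kappa$.

*Proof.* Take an independent copy $(V'_t,U'_t)_{t\le0}$ of the past. Set $U'_t=U_t$ for $t\ge1$ and solve the equations forward. The new run has the same law as the original and is independent of $V_0$.

From slice $k+1$ on, both runs use the same noise. So their $A$-words starting at slice $k$ are admissible. Let $D_n$ be the event that these words differ in their $n$-th slice. Outside $D_n$ they agree from that slice on, which gives $\Delta_{k+n-1}\le\Pr(D_n)$. Given $D_n$, the first $n$ slices form a separated pair with marginals at most $P_A/\Pr(D_n)$. Hence $\Pr(D_n)\le c_n$. The last claim follows from (2). ∎

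To exclude equality, we first show that knowing the unobserved past raises the probability of a future word by at most a constant factor.

**Lemma 5 (Domination).** Almost surely, for all $m$ and all $A$-words $y$ of length $m$,
$$\Pr\big(A_{t+1}\dots A_{t+m}=y\mid (V_s,U_s)_{s\le t}\big)\le C\,P_A(y).$$

*Proof.* The process $\omega_t=(V_t,U_{t-k+1},\dots,U_t)$ is a stationary Markov chain, with some marginal law $\mu$. The left side is a function $\varphi_y(\omega_t)$, and $\int\varphi_y\,d\mu=P_A(y)$.

Let $\mu_0$ be the product of counting measure on $S$ with the law of $k$ noise variables. Both $\mu$ and the $k$-step transition laws are at most $\mu_0$. Put $g=d\mu/d\mu_0$. By stationarity, the $k$-step law from $\mu$-almost every state is carried by $\{g>0\}$.

Let $a_m$ be the maximum over $|y|=m$ of the $\mu$-essential supremum of $\varphi_y/P_A(y)$. Then $a_m\le\tau^{-m}$. For $|u|=k$ and $\epsilon>0$, almost surely
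$$\varphi_{uy}\le\int_{g>0}\varphi_y\,d\mu_0\le\big(\epsilon^{-1}+\mu_0(0<g<\epsilon)\,a_m\big)P_A(y).$$
Also $P_A(uy)\ge\tau^{k+1}P_A(y)$. Choose $\epsilon$ with $\mu_0(0<g<\epsilon)\le\tau^{k+1}/2$. Then $a_{m+k}\le C+a_m/2$, so $(a_m)$ is bounded. ∎

**Theorem 1 (Soundness).** If a DCN satisfying $H$ generates $T$, then $\rho<\kappa$.

*Proof.* Suppose that $\rho=\kappa$, so that $\kappa<1$. By (2), (4) and the proof of Lemma 4,
$$\kappa^n/C\le\Pr(D_n)\le C\kappa^n.$$
Let $Q_n$ be the law of the separated pair of length $n$, given $D_n$. We claim:

$(*)$ Under $Q_n$, any window of $m$ consecutive slices of either word has law at most $C\kappa^{-m}P_A$.

Let $j$ slices precede the window. The runs are separated on these slices with probability at most $C\kappa^j$. Given the past of both runs, the window equals $y$ with probability at most $CP_A(y)$, by Lemma 5. Given the past up to the end of the window, both continuations have law at most $CP_A$. So they are separated with probability at most $Cc_{n-j-m}\le C\kappa^{n-j-m}$, where $c_0=1$. Multiplying the three bounds and dividing by $\Pr(D_n)$ proves $(*)$.

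We now build a separated pair that contradicts (4). Fix $m$ and an integer $J\ge\tau^{-m}$. Put $t_i=i(m+\ell)$ and $n=t_{J+1}$. For $1\le i\le J$, concatenate:

1. a pair drawn from $Q_{t_i}$, followed by a connector;
2. an independent pair $(y,\bar y)$ of length $m$, with $y\sim P_A$;
3. an independent pair drawn from $Q_{n-t_i}$.

The result is separated and has length $n+m+\ell$. Call its marginals $q_i,q_i'$, and let $W_i$ be the window occupied by the second piece. Write $\bar q$ for the law of $\bar y$. By (1) and $(*)$, with constants independent of $m$ and $J$,
$$q_i(u)\le C\kappa^{-n}P_A(u),\qquad q_i'(u)\le C\kappa^{-n}P_A(u)\,\frac{\bar q(u_{W_i})}{P_A(u_{W_i})}.$$
For $i<j$, the window $W_i$ lies inside the part of the $j$-th pair drawn from $Q_{t_j}$. So $(*)$ gives
$$\sum_u q'_i(u)q'_j(u)/P_A(u)\le C\kappa^{-n-m}.$$
For $i=j$ this sum is at most $C\kappa^{-n}\tau^{-m}$.

Now choose $i$ uniformly at random, and call the resulting marginals $q,q'$. Then $q\le C\kappa^{-n}P_A$. By the choice of $J$, also $\sum_u q'(u)^2/P_A(u)\le C\kappa^{-n-m}$. Using Jensen's inequality for $q'$,
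$$\mathrm{KL}(q\|P_A)+\mathrm{KL}(q'\|P_A)\le(2n+m)\log(1/\kappa)+C.$$
Thus $c_{n+m+\ell}\ge\kappa^{n+m/2}/C$, while (4) gives $c_{n+m+\ell}\le C\kappa^{n+m}$. For large $m$ this is impossible. ∎

## 5 Completeness of the Criterion

In this section we assume $\rho<\kappa$ and construct a DCN that satisfies $H$ and generates $T$.

The confounders will cut time into blocks and propose two candidate words for each block. One bit, which the variables read off their parents, selects a candidate. The bit carries a small correction to the law of the future. A single bit is enough because the correction only has to be right on average.

Representing a process by forecasts that are right on average goes back to Heller [14]. Sending one randomly chosen coordinate is the device of random access codes with shared randomness [17]. Cutting time at markers is due to Keane and Smorodinsky [18].

### 5.1 Flows on Words

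A *flow* $\Gamma$ assigns absolutely summable real weights to ordered pairs. Its boundary and load are
$$\partial\Gamma=\sum\Gamma(a,a')(\delta_a-\delta_{a'}),\qquad \operatorname{load}\Gamma=\sum|\Gamma(a,a')|(\delta_a+\delta_{a'}).$$
The following lemma is the only place where $\rho<\kappa$ is used.

**Lemma 6.** There are $C$ and $\epsilon_n\to0$ with the following property. For each $n\ge1$ and $\nu\in\mathcal M$ with $\|\nu\|\le1$, there is a flow $\Gamma$ on admissible pairs of full words $(wz,w'z')$, where $|w|=|w'|=n$ and $|z|=|z'|=d$, such that:

1. $\partial\Gamma=P^\nu$ and $\operatorname{load}\Gamma\le CP$;
2. the part of $\Gamma$ with $z\ne z'$ has load at most $\epsilon_nP$;
3. if $z$ and $z'$ differ on $A$, then $w_n$ and $w'_n$ are opposite on $A$;
4. if $\nu\in\mathcal N$, the two words of each pair have the same $A$-part.

*Proof.* Fix $\rho<\rho_1<\kappa_1<\kappa$ and put $N=n+d$.

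*The variables in $A$.* Form an infinite random pair $(Y,Y')$ from two fixed opposite words of length $n\bmod M$, followed by independent links. Let $q_m$ be the law of $Y_1\dots Y_m$. Let $Y^{(m)}$ be the word of length $m$ that follows $Y'$ up to the last link boundary at or before $m$, if there is one, and follows $\bar Y$ elsewhere.

The pair $(Y_1\dots Y_m,Y^{(m)})$ is admissible. It is opposite in slice $m$ when $m\ge1$, and in slice $n$ when $m\ge n$. By (1), both words have law at most $C\kappa_1^{-m}P_A$, uniformly in $n$.

Let $g_m$ be $P_A^{\nu T^m}$ on words of length $N-m$. Modulo $\mathcal N$, the vector $\nu T^m$ has norm at most $C\rho_1^m$. Hence $|g_m|\le C\rho_1^mP_A$. Since $g_N=0$,
$$P_A^\nu=\sum_{m=0}^{N-1}(q_m\otimes g_m-q_{m+1}\otimes g_{m+1}).$$
The $m$-th term equals
$$\sum_{u,a,a',y}q_{m+1}(ua')\,g_m(ay)\,(\delta_{uay}-\delta_{ua'y}),$$
where $|u|=m$ and $a,a'$ are single slices. Draw $u'$ as $Y^{(m)}$ given $Y_1\dots Y_{m+1}=ua'$, and route each difference through the pairs $(uay,u'ay)$ and $(u'ay,ua'y)$. Both are admissible by Lemma 2.

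This gives a flow $\Gamma_m$ with load at most $C(\rho_1/\kappa_1)^mP_A$. Its pairs agree after slice $m+1$. If a pair differs after slice $n$, then $m\ge n$, and the pair is opposite in slice $n$. If $\nu\in\mathcal N$, then $\Gamma_m=0$.

*The variables in $B$.* Under $P$, given the $A$-word $y$, the $B$-word $x$ is an inhomogeneous Markov chain. Its transition from slice $t$ depends only on $y_t,\dots,y_N$. Each transition probability is proportional to an entry of $T$ times the conditional probability of the remaining $A$-word. The latter varies with the state by a factor of at most $\tau^{-2}$. So all transition probabilities are at least $c=\tau^3/d$.

Lift each pair $(y,y')$ of $\Gamma_m$ as follows. Run the two conditional chains independently until the full slices coincide, and together afterwards. This is possible because $y$ and $y'$ agree from that slice on. The lifted pairs are admissible, and their load is at most $C(\rho_1/\kappa_1)^mP$.

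The same coupling is obtained by sampling either chain in full and letting the other run until it meets it. So, given either word, the chains have not met by slice $n$ with probability at most $(1-c)^{(n-m-1)_+}$. The lifted flows together have boundary $P_A^\nu(y)P(x\mid y)$.

It remains to correct the initial value of $B$. For $s\in S$, draw $(y,x)$ from $P^{\delta_s}$ and $x'$ from $P(\cdot\mid y)$, coupled in the same way. Give the law of $((y,x),(y,x'))$ the weight $\nu(s)$. Summing over $s$ gives a flow with boundary $P^\nu(y,x)-P_A^\nu(y)P(x\mid y)$, load at most $2P/\tau$, and equal $A$-parts.

The sum of all these flows has the four properties, with
$$\epsilon_n=C(1-c)^{n-1}+C\sum_{m\ge0}(\rho_1/\kappa_1)^m(1-c)^{(n-m-1)_+}.\qquad∎$$

### 5.2 Generating One Block

We use four parameters, to be chosen in this order: a small $\eta\in(0,1)$, a large integer $L$, a small $\zeta\in(0,1)$, and a large integer $K>L$. Constants $C$ do not depend on them. We write $\delta_w\otimes\Phi$ for the measure that starts with $w$ and continues according to $\Phi$.

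Put $\theta=\tau/2$ and
$$\sigma_s=(1-\theta)\delta_s+\theta\pi,\qquad R(v,s)=\frac{T(v,s)-\theta\pi(s)}{1-\theta}.$$
The vectors $\sigma_s$ form a basis of $\mathbb R^S$. The matrix $R$ is stochastic, has entries at least $\theta$, and satisfies
$$\pi R=\pi,\qquad \sum_sR(v,s)\sigma_s=T(v,\cdot),\qquad\sum_s\pi(s)\sigma_s=\pi.\tag{5}$$

Choose a basis $\nu_1,\dots,\nu_{d-1}$ of $\mathcal M$, of unit vectors, that contains a basis of $\mathcal N$. Fix a state $o\in S$ and put $O_m=\delta_{o^m}\otimes P$. We define two kinds of *directions* $e$, each with a signed measure $h_e$ of mass zero and a probability $\lambda_e$:

- For $e\in\{1,\dots,d-1\}$, let $h_e=\eta P^{\nu_e}$ and $\lambda_e=\frac1{2(d-1)}$. We call $e$ *quiet* if $\nu_e\in\mathcal N$.
- For $e=[m]$ with $m\ge1$, let $h_e=\eta_m(O_m-P)$ and $\lambda_e=\frac1{2m(m+1)}$, where $\eta_m=\zeta^{K+m}/(m!)^2$. These directions are not quiet.

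The second kind will compensate for rare, very long blocks, which we fill with $o$.

A *label* is a pair $(s,e)$. A label and a sign $b=\pm1$ determine the *forecast*
$$\Phi_{s,e,b}=P^{\sigma_s}+b\,h_e.$$
An *outcome* of length $n$ is a tuple $(w,s,e,b)$ with $w\in S^n$. Its *value* is $\operatorname{val}(w,s,e,b)=\delta_w\otimes\Phi_{s,e,b}$, and we extend val linearly. We compare measures on outcomes with
$$r(w,s,e,b)=P(w)\lambda_e,$$
and we put $\alpha=\theta^2/6$.

**Definition 6 (Move).** An admissible pair $(w,w')$ of length $n$ is *open* for a quiet direction if $w_n\ne w'_n$. It is open for any other direction if $w_n$ and $w_n'$ are opposite on $A$. A *move* is a pair of outcomes $((w,s,e,b),(w',s,e,b'))$ with a common label, such that $(w,w')$ is admissible and, if $b\ne b'$, open for $e$.

In words, two candidates may pass on different signs only if the variables that need the sign can tell the candidates apart.

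**Lemma 7.** If $\eta$ is small, $L$ large and $\zeta$ small, then for all $L\le n\le K$ and every direction $e$ there is a flow $\gamma_e$ on moves of length $n$ with
$$\operatorname{val}(\partial\gamma_e)=h_e,\qquad\operatorname{load}\gamma_e\le\alpha r.$$
If $e$ is quiet, the two words of each move have the same $A$-part.

*Proof.* We use two elementary flows attached to an admissible pair $(w,w')$. Both load only outcomes whose word is $w$ or $w'$.

**(F1)** Let $\mu=\sum_s\mu_s\sigma_s$. Put weight $\mu_s\lambda_{e'}/2$ on each move $((w,s,e',b),(w',s,e',b))$. The boundary has value $(\delta_w-\delta_{w'})\otimes P^\mu$. The load on an outcome with direction $e'$ is at most $C\|\mu\|\lambda_{e'}$.

**(F2)** Let $(w,w')$ be open for $e'$, and fix any $s$. Put weight $1/2$ on each of
$$((w,s,e',1),(w',s,e',1)),\qquad((w',s,e',1),(w,s,e',-1)).$$
The boundary has value $\delta_w\otimes h_{e'}$. The load is at most $1$, and falls only on direction $e'$.

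*Directions of the first kind.* We need a linear map $\Lambda$ from signed measures on $S^d$ to $\mathbb R^S$ that preserves mass, sends $P^\mu$ to $\mu$, and sends measures with zero $A$-marginal into $\mathcal N$. Let $\mathcal P=\{P^\mu:\mu\in\mathbb R^S\}$, and let $\mathcal K$ be the space of measures with zero $A$-marginal. By Lemma 1, $\mathcal P\cap\mathcal K=\{P^\mu:\mu\in\mathcal N\}$. Take a complement of this space in $\mathcal K$, and extend it by measures of mass zero to a complement of $\mathcal P$. Letting $\Lambda$ vanish there gives the map.

Take $\Gamma$ from Lemma 6 with $\nu=\nu_e$. For each $w$, the measure $z\mapsto P^\nu(wz)$ lies in $\mathcal P$. So, on infinite words,
$$P^\nu=\sum_{w,z}P^\nu(wz)\,\delta_w\otimes P^{\Lambda\delta_z}.$$
Substituting $\partial\Gamma=P^\nu$ gives
$$h_e=\sum\Gamma(wz,w'z')\Big[\eta(\delta_w-\delta_{w'})\otimes P^{\Lambda\delta_{z'}}+\delta_w\otimes\eta P^{\Lambda(\delta_z-\delta_{z'})}\Big].$$
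We realize the first terms by (F1), with total load at most $C\eta r$.

A second term vanishes unless $z\ne z'$, in which case $w_n\ne w_n'$. It is a combination, with bounded coefficients, of the measures $\delta_w\otimes h_{e'}$ for $e'$ of the first kind. If $z$ and $z'$ agree on $A$, only quiet $e'$ occur. Otherwise $(w,w')$ is open for every direction, by item 3 of Lemma 6. So (F2) applies in both cases, with total load at most $C\epsilon_nr$.

For small $\eta$ and large $L$, the sum of the two loads is at most $\alpha r$. Item 4 of Lemma 6 gives the claim about quiet $e$.

*Directions of the second kind.* Write
$$O_m-P=(O_{\min(m,n)}-P)+\mathbf 1_{m>n}\,\delta_{o^n}\otimes(O_{m-n}-P).$$
The first bracket has the form $\sum_{|w|=n}\delta_w\otimes P^{\mu_w}$, with $\sum_w\|\mu_w\|\le2$ and total mass zero. Expand $\mu_w$ in the basis $\pi,\nu_1,\dots,\nu_{d-1}$. The bracket becomes a combination of the measures $(\delta_w-\delta_{o^n})\otimes P$ and $\eta^{-1}\delta_w\otimes h_{e'}$, with coefficients of bounded absolute sum.

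Every $\delta_w\otimes h_{e'}$ is realized by (F2) with $w'=\bar w$. For $(\delta_w-\delta_{o^n})\otimes P$, change $w$ into $o^n$ one slice at a time. To change slice $t$, pass through the word that is opposite to the current word before $t$ and equal to it from $t$ on. This uses at most $2n$ admissible pairs, and we apply (F1) to each.

Since $P(w)\ge\tau^n$ and $\eta_m\le\zeta^n$, the first bracket contributes load at most $Cn\eta^{-1}(\zeta/\tau)^nr$ to $\gamma_{[m]}$.

The remaining term of $h_{[m]}$ is $(\eta_m/\eta_{m-n})\,\delta_{o^n}\otimes h_{[m-n]}$. We have $\eta_m/\eta_{m-n}\le\zeta^n/m^2$ and $\lambda_{[m-n]}\ge1/(2m^2)$. So (F2) realizes it with load at most $2(\zeta/\tau)^nr$. For small $\zeta$ the total is at most $\alpha r$, whatever $n$ and $K$ are. ∎

**Lemma 8 (One block).** One can choose $\eta,L,\zeta$ so that the following holds for all large $K$. Let $L\le n\le K$ and let $(s,e)$ be a label. Let $0\le p_m\le(m!)^{-3}$ for $m>K$, and put $p=\sum_{m>K} p_m$. Then there is a random move $(\chi^{+1},\chi^{-1})$ of length $n$, whose law is measurable in $(p_m)$, such that:

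1. its label has law $\pi\otimes\lambda$;
2. $(1-p)\,\mathbb E\operatorname{val}(\chi^b)+\sum_{m>K}p_mO_m=\Phi_{s,e,b}$ for $b=\pm1$;
3. if $e$ is quiet, its two words have the same $A$-part.

*Proof.* Start from
$$\xi_0(w,s',e',b)=\tfrac12P^{\sigma_s}(w)\,R(w_n,s')\,\lambda_{e'}.$$
Then $\xi_0\ge3\alpha r$, and $\xi_0$ has value $P^{\sigma_s}$ by (5). Its label marginal is $(\pi+\psi)\otimes\lambda$, where $\psi=\sigma_sT^{n-1}R-\pi$ lies in $\mathcal M$ and tends to $0$ with $n$.

To remove $\psi$, write $(1-\theta)\psi=\eta\sum a_{e'}\nu_{e'}$, set $a_{[m]}=0$, and put
$$\xi_1(w,s',e',b)=\tfrac12P(w)\big[b\,\pi(s')a_{e'}-\psi(s')\lambda_{e'}\big].$$
Its label marginal is $-\psi\otimes\lambda$. Its value is zero, because $\sum_{s'}\psi(s')\sigma_{s'}=(1-\theta)\psi$. Taking $L$ large enough, after $\eta$ and before $\zeta$, gives $|\xi_1|\le\alpha r$.

For $m>K$ put
$$\xi^{(m)}(w,s',e',b)=\tfrac12\mathbf 1_{w=o^n}\,\pi(s')\Big[\lambda_{e'}+\frac{b\,\mathbf 1_{e'=[m-n]}}{\eta_{m-n}}\Big].$$
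It has value $O_m$ and label marginal $\pi\otimes\lambda$. For large $K$,
$$\sum_{m>K}p_m|\xi^{(m)}|\le\sum_{m>K}\frac{2m^2(\tau\zeta^2)^{-m}}{m!}\;r\le\alpha r.$$

Let $\xi=\xi_0+\xi_1-\sum p_m\xi^{(m)}$. Then $\xi\ge\alpha r$. Its label marginal is $(1-p)\,\pi\otimes\lambda$, and its value is $P^{\sigma_s}-\sum p_mO_m$.

Make $\gamma_e$ nonnegative by reversing its moves of negative weight. To $2\gamma_e$ add the nonnegative measure $\xi-\operatorname{load}\gamma_e$, placed on the diagonal. The result is a measure on moves with marginals $\xi+\partial\gamma_e$ and $\xi-\partial\gamma_e$. Moves preserve labels, so $\partial\gamma_e$ has zero label marginal. Dividing by $1-p$ gives the required law. ∎

### 5.3 The Network

The equations must be the same at every time, so the block boundaries have to be drawn from the noise.

**Lemma 9 (Clock).** For each $L$ there are an i.i.d. sequence $(Z_t)$, an integer $L'$, and a shift-invariant rule that decides from $Z_{t-L'},\dots,Z_{t+L'}$ whether $t$ is a *tick*, such that:

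1. ticks are more than $L$ apart;
2. for all large $m$, given $(Z_s)_{s\le t+L'}$, the probability of no tick in $(t,t+m)$ is at most $(m!)^{-3}$;
3. arbitrarily long gaps between ticks have positive probability.

*Proof.* Let $Z_t$ be uniform on $[0,1]^{8L}$. Call $t$ a $j$-peak if the $j$-th coordinate is larger at $t$ than at every other time within distance $L$. For $j=1,\dots,8L$ in turn, declare as ticks the $j$-peaks at distance more than $L$ from all ticks already declared. This rule has radius $L'=8L^2$ and satisfies item 1. A long increasing run in all coordinates gives item 3.

Every peak is within distance $L$ of a tick. So if $(t,t+m)$ has no tick, then $(t+L',t+m-L')$ has no peak. Put $i=\lfloor(m/2-L'-2)/L\rfloor$. In each coordinate we can then start at the midpoint and take $i$ steps of length at most $L$, each to a larger value, without leaving this interval. The probability of this is at most
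$$\big((2L)^i/i!\big)^{8L}=\exp\big(-(4+o(1))\,m\log m\big).\qquad∎$$

**Theorem 2 (Soundness and completeness).** A positive transition matrix $T$ is generated by a DCN satisfying $H$ if and only if $\rho(A)<\kappa(H)$.

*Proof.* (**only if**) This is Theorem 1.

(**if**) Fix $\eta,L,\zeta$ as in Lemma 8 and the clock of Lemma 9. Take $K$ so large that Lemma 8 applies and item 2 of Lemma 9 holds for all $m>K$. The noise at time $t$ has four independent parts: $Z_t$, a label $(s_t,e_t)\sim\pi\otimes\lambda$, a fair sign $\beta_t$, and a uniform variable $W_t$.

*The process.* Consecutive ticks $t<t+n$ delimit the block of slices $t+1,\dots,t+n$. We define its word and a sign $b_{t+n}$.

- If $n>K$, the block is *long*. Its word is $o^n$, and $b_{t+n}=\beta_{t+n}$.
- If $n\le K$, the block is *short*. Let $p_m$ be the probability that the next tick is $t+m$, given $(Z_s)_{s\le t+L'}$. This is a function of $Z_{t-L'},\dots,Z_{t+L'}$. Use $W_t$ to draw the move of Lemma 8 for $n$, $(s_t,e_t)$ and $(p_m)_{m>K}$, conditioned on its label being $(s_{t+n},e_{t+n})$. Take the word and the sign $b_{t+n}$ from the outcome $\chi^{b_t}$.

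The move does not depend on $b_t$; only the selection of an outcome does. Long blocks occur infinitely often in the past, so these rules define a stationary process $(V_t)$.

*Its law is $P$.* Let $\mathcal F_t$ be generated by the $Z_s$ with $s\le t+L'$, the labels and $\beta_s$ with $s\le t$, and the $W_s$ with $s<t$. At a tick $t$, write $\Phi_t=\Phi_{s_t,e_t,b_t}$. We claim that, on the event that $t$ is a tick,
$$\Pr(V_{t+1}\dots V_{t+|u|}=u\mid\mathcal F_t)=\Phi_t(u).\tag{6}$$

We use induction on $|u|$. The empty word is trivial, since forecasts have mass one. Suppose the next tick is $t+n$ and the block has word $w$. By induction, the probability of $u$ given $\mathcal F_{t+n}$ is $(\delta_w\otimes\Phi_{t+n})(u)$.

Average this given $\mathcal F_t$ and the whole clock. For a long block we get $O_n(u)$, by (5). For a short block, the new label is independent with law $\pi\otimes\lambda$, so the move has the unconditioned law of Lemma 8. We then get
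$$\frac{\Phi_t(u)-\sum_{m>K}p_mO_m(u)}{1-p},$$
whatever $n$ is. Averaging over $n$ proves (6).

After its first $j$ slices are marginalized, a forecast tends to $P$ as $j\to\infty$, uniformly over labels and signs. Indeed $T$ mixes, while $h_{[m]}$ vanishes once $j\ge m$ and otherwise has norm at most $2\eta_j$. Apply (6) at the first tick after time $-N$, which lies before $-N/2$ with probability tending to one. Letting $N\to\infty$ shows that $(V_t)_{t\ge1}$ has law $P$.

*The equations.* Take the graph $H$, together with $+1$ edges from every metavariable into every metavariable of $B$. In a long block, each equation outputs its coordinate of $o$.

Now let slice $t$ lie in a short block. We define two *candidates* for $(V_{t-1},V_t)$, one of which is the true value. They will have this property: a variable at which they differ in slice $t$ has a parent at which they differ.

- If $t$ is not first in its block, take slices $t-1$ and $t$ of the two words of the move. The property holds by admissibility.
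- If $t$ is first and the previous block is long, then $V_{t-1}=o$ and $b_{t-1}=\beta_{t-1}$. Take both candidates equal to the true value.
- If $t$ is first and the previous block is short, each outcome of the previous move supplies a last slice and a sign. The sign selects a first slice from the current move. If the two signs agree, the candidates agree in slice $t$. Otherwise the previous pair is open for $e_{t-1}$. If $e_{t-1}$ is quiet, the candidates agree on $A$ in slice $t$ and differ somewhere in slice $t-1$, which suffices for $B$. If it is not quiet, they are opposite on $A$ in slice $t-1$, which suffices for $B$ and, by the loops, for $A$.

Let each variable output its value in the first candidate if its parents match that candidate, and its value in the second candidate otherwise. By the property above, $(V_t)$ satisfies these equations.

The type of block and the candidates are functions of the noise within distance $2K+L'$ of $t$. Let $U_t$ be the noise at time $t+2K+L'$. We obtain a DCN of span $4K+2L'$ that satisfies $H$.

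Finally, in long blocks the equations ignore their parents. So the solution is almost surely unique, and $V_t$ is a function of $(U_s)_{s\le t}$. This gives the independence required in Definition 1. ∎

## 6 Identification of Causal Relations

### 6.1 Direct and Indirect Causes

We say that $X$ *causes* $Y$ in a DCN if its graph has a directed path from $X$ to $Y$.

**Theorem 3.** Let $X,Y\in V$ be distinct.

1. $X$ causes $Y$ in every DCN that generates $T$ if and only if $\rho(A)\ge\kappa(H_A)$ for every $A$ with $Y\in A$ and $X\notin A$. When this fails, $T$ is generated by a DCN in which no intervention on $X$, at any times, changes the trajectory of $Y$.
2. Let $|V|\ge3$. Every DCN that generates $T$ has an edge from $X$ to $Y$ if and only if $|\lambda_2|\ge\kappa(H)$ for every maximal graph $H$ on $V$ without such an edge.

*Proof.* Suppose that $X$ does not cause $Y$ in some DCN generating $T$. Let $A$ consist of $Y$ and its ancestors. Substituting equations within a slice removes the unlabeled edges and gives a DCN satisfying $H_A$. So $\rho(A)<\kappa(H_A)$.

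Conversely, this inequality gives a DCN in which the equations of $A$ do not involve $B$. Interventions on $X\in B$ then leave $Y$ unchanged.

For item 2, a maximal graph contains every $+1$ edge except the one from $X$ to $Y$. With a third metavariable it is strongly connected, so Theorem 2 applies with $A=V$. ∎

Each comparison in Theorem 3 can be made by the following algorithm.

> Function **DCN-Test**($T$, $A$, $H$)
>
> INPUT: a positive transition matrix $T$ and a hypothesis $H$ on $A$
>
> OUTPUT: COMPATIBLE if a DCN satisfying $H$ generates $T$, or else REFUTED
>
> 1. compute $\mathcal N$ by the recursion in Lemma 1, and then $\rho$;
> 2. for $n=1,2,\dots$:
>    - compute $c_n$;
>    - if $\rho^n<\tau^{|A|}c_n$, return COMPATIBLE;
>    - if $\tau\rho^n>c_n$, return REFUTED.

**Theorem 4.** Every answer of DCN-Test is correct. The algorithm halts unless $\rho=\kappa$, and the matrices with $\rho=\kappa$ have Lebesgue measure zero.

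*Proof.* The first two claims follow from (4). For the third, let $\Pi$ be the matrix with all rows equal to $\pi$. Consider the positive matrices on the ray $T_u=\Pi+u(T-\Pi)$, $u>0$. They all have stationary distribution $\pi$.

On $\mathcal M$ we have $T_u=uT$. By Lemma 1, $\mathcal N$ is constant along the ray, and so is $\rho/u$. For $u<u'$ there is $\epsilon>0$ with $T_u/u\ge(1+\epsilon)T_{u'}/u'$ entrywise. By Definition 5, $\kappa/u$ is therefore strictly decreasing. So each ray contains at most one matrix with $\rho=\kappa$.

The set of such matrices is Borel, since $\rho=\lim\Delta_t^{1/t}$ and $\kappa=\lim c_n^{1/n}$. The claim follows from Fubini's theorem in the smooth coordinates $(\pi,T-\Pi)$. ∎

### 6.2 Coarse Time Slices

The bound on the delay of direct effects cannot be dropped. In [1], longer delays are handled by grouping several samples into one slice. The next result is a nonparametric counterpart of the fact that a linear system can be rewritten with no cross lags, at the price of longer own lags and moving-average errors [19].

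**Corollary 1.** Group $j$ consecutive samples into one slice, where $|\lambda_2|^j<\tau^3$. For all distinct $X,Y$, the grouped chain is generated by a DCN in which $X$ does not cause $Y$.

*Proof.* Take $A=\{Y\}$. The grouped matrix is positive and has the nonzero eigenvalues of $T^j$. So its memory rate is at most $|\lambda_2|^j$.

Draw the grouped slices of one word independently from $P_A$. Obtain a second word by cyclically shifting the first sample of each slice. The pair is separated. By (1), on $n$ slices its marginals are at most $\tau^{-3n}P_A$. So the capacity is at least $\tau^3$, and Theorem 2 applies. ∎

### 6.3 Hidden Markov Models

Suppose now that $B$ is unobserved, so that the observed law $P_A$ is a Hidden Markov Model. The same threshold decides whether its persistent hidden state can be replaced by confounders of finite span.

**Corollary 2.** Suppose that, for some $j$, the vectors $\Pr(V_1=\cdot\mid A_{1-j}\dots A_0=y)-\pi$ span $\mathcal M/\mathcal N$. Then $P_A$ is the law of a stationary solution, as in Definition 1, of a DCN on $A$ with graph $H$ if and only if $\rho<\kappa$.

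*Proof.* For sufficiency, keep only the equations of $A$ in Theorem 2. For necessity, repeat Section 4 with the word $A_{1-j}\dots A_0$ in place of $V_0$. The spanning assumption gives the inequality in (2), and the remaining arguments use only $P_A$. ∎

## 7 Examples

We return to the running example. Both variables are binary. The traffic state $X$ flips with probability $0.1$, and independently $Y_{t+1}=1$ with probability $a_{X_t}$, where $a_0\ne a_1$.

Take $A=\{Y\}$. The eigenvalues of $T$ are $1,0.8,0,0$. Moreover
$$\Pr(Y_t=1\mid X_0=1)-\Pr(Y_t=1\mid X_0=0)=(a_1-a_0)\,0.8^{t-1},$$
so $\rho=0.8$.

In the first example, $(a_0,a_1)=(0.01,0.99)$. The process is invariant under flipping both variables, so $P_A(\bar y)=P_A(y)$. By (3), $\kappa=1>\rho$. Although $Y$ copies $X$ with 99% accuracy, the whole process is generated by a DCN in which
$$P(Y_{t+j}\mid do(X_t))=P(Y_{t+j})\quad\text{for all }j.$$

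In the second example, $(a_0,a_1)=(0.09,0.10)$. Put $f(y)=\prod_t3^{2y_t-1}$, so that $f(y)f(\bar y)=1$. By (3) and the inequality of arithmetic and geometric means,
$$c_n\le\sum_yP_A(y)f(y)\le(0.1\cdot3+0.9/3)^n=0.6^n.$$
Thus $\kappa\le0.6<\rho$, and $X$ causes $Y$ in every DCN that generates the process. The same holds for all distinct $a_0,a_1\in(0,0.1]$, however close they are.

## 8 Conclusions and Future Work

With confounders of unknown finite span, the hypothesis that a set of variables evolves on its own places exactly one constraint on a positive transition matrix: the memory rate of the set must be below its capacity. This determines which direct and indirect causal relations follow from the matrix. The strength of an association does not decide the question.

The results concern the exact matrix and the existence of an influence. They do not give the size of an effect, or a finite-sample test valid for all spans. For a given span, Lemma 4 supplies finite inequalities that could be tested on data.

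Three questions remain open. The first is to treat matrices with zero entries. The second is to characterize hypotheses that restrict several strongly connected components at once. The third is to find the least span that suffices when $\rho<\kappa$, which our construction does not try to minimize.
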